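# Two Flows for the Generalized Eigenvalue Problem: PSPACE-Hard Limits versus Length Polynomial in the Input Size

Claude

*Autonomous unpublished manuscript*

The smallest eigenvalue of a symmetric definite pencil $(A,B)$ can be sought by following the gradient flow of $x^TAx$ on the ellipsoid $x^TBx=1$. This paper compares that flow with the one obtained when its Lagrange multiplier is replaced by the Rayleigh quotient. Lengths are measured in the $B$-norm, $n$ is the order of the pencil, and $\kappa$ is the condition number of $B$. First, every trajectory of the Rayleigh quotient flow has length at most $100n^2\log 2\kappa$. Second, the prediction-correction method, with any time steps that keep its linear systems positive definite, travels a distance $O(n\log(2\kappa/\mathrm{tol}))$ before its relative residual falls below tol. Third, on certain pencils with entries of polynomial bit length, the gradient flow has length at least $2^{(n-2)/3}$ from an open set of initial points. Finally, it is PSPACE-hard to decide which of the two minimizers the gradient flow converges to, even if $B$ is diagonal and the smallest eigenvalue is well separated. The pencils in the last two results have exponentially large $\kappa$.

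## 1. Introduction

We study continuous methods for $Ax=\lambda Bx$, where $A$ and $B$ are real symmetric and $B$ is positive definite. Following the work of Gao, Golub, and Liao [2, 3], Luo, Lin, and Wu [1] write the gradient flow on the ellipsoid as a system of differential-algebraic equations (DAEs). They propose to trace it with large implicit steps, and they ask whether a second-order integrator would do better. Behind this lies a basic question: once stiffness is no obstacle, is the trajectory cheap to follow?

For $B=I$ the trajectory is the normalization of $e^{-tA}x_0$ [4]. For general $B$ it might be expected to be almost as simple, because there is one quadratic objective, one quadratic constraint, and no spurious local minimizer. We show that it is not. The flow can make exponentially many oscillations of full amplitude, so no piecewise polynomial of fixed degree tracks it with polynomially many pieces (Theorem 9). It can also evaluate quantified Boolean formulas, so its limit is PSPACE-hard to predict (Theorem 14). Both constructions use an exponentially ill-conditioned diagonal $B$ of polynomial bit length.

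In deriving their algorithm, the authors of [1] replace the exact multiplier by the Rayleigh quotient, as a convenient approximation. This changes the underlying flow. We prove that the new flow has $B$-length $O(n^2\log2\kappa)$ for every pencil and every initial point, whatever the eigenvalue gaps (Theorem 3). A similar bound holds for the algorithm itself while its linear systems are positive definite (Theorem 2).

The convergence theory of gradient eigensolvers [5, 6] estimates how fast the error decreases, rather than the length of the path. Euclidean path lengths are known to within constants for convex quadratics [7], while the general bounds for polynomial objectives are exponential in the dimension [8]. Our negative results are eigenvalue counterparts of the long simplex and central paths of [9, 10], and of the PSPACE-hardness of the simplex and homotopy methods [11, 12]. The complexity of gradient descent for objectives given by circuits is treated in [13, 14].

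The closest constructions known to us are those of Šíma and Orponen [15, 16], who obtain exponential transients and universal computation in symmetric Hopfield networks. We borrow their idea of using graded weights to make symmetric couplings act in one direction. Their networks have a saturating nonlinearity at every unit. Here all coordinates share one scalar multiplier, and the main task is to make it serve many nonlinear elements in turn.

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_B=(x^TBx)^{1/2}$, and $\kappa=\|B\|\|B^{-1}\|$. The eigenvalues of $(A,B)$ are $\lambda_1\le\dots\le\lambda_n$.

## 2. Continuous Dynamical Models

The system of DAEs in [1] is

$$\dot x=-(A-\lambda B)x,\qquad x^TBx=1. \tag{1}$$

The constraint forces $\lambda=x^TBAx/x^TB^2x$. We call (1) the *gradient flow*. Along it, $f=x^TAx$ satisfies $\dot f=-2\|\dot x\|^2$, so every limit point is an eigenvector.

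An accepted step of the prediction-correction method of [1], with time step $h_k>0$ and $\|x_k\|_B=1$, is

$$\rho_k=x_k^TAx_k,\qquad \big(I+h_k(A-\rho_kB)\big)x^P_{k+1}=x_k,\qquad x_{k+1}=\frac{x^P_{k+1}}{\|x^P_{k+1}\|_B}. \tag{2}$$

Expansion in $h_k$ shows that (2) is a consistent one-step method for

$$\dot x=-r+(x^TBr)x,\qquad r=(A-\rho B)x,\qquad \rho=x^TAx,\qquad x^TBx=1. \tag{3}$$

We call (3) the *Rayleigh quotient flow*. It is the radial projection onto the ellipsoid of $\dot x=-(A-\rho B)x$ with $\rho=x^TAx/x^TBx$. It satisfies

$$\dot\rho=-2\|r\|^2,\qquad \|\dot x\|_B\le\|r\|_B. \tag{4}$$

The two flows have the same equilibria, and they coincide if $B=I$. The *length* of a trajectory is $\int\|\dot x\|_B\,dt$. This is the total angle traversed in the inner product of the pencil. The step-size control of [1] uses the same norm.

## 3. Length Analysis of the Prediction-Correction Method

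Put $M_k=A-\rho_kB$, and assume throughout this section that

$$I+h_kM_k\succ0\quad\text{for all }k. \tag{5}$$

Define

$$r_k=M_kx_k,\quad p_k=M_kx_{k+1},\quad \theta_k=\|x_{k+1}^P\|_B^{-1},\quad \sigma_k=h_k\|p_k\|_B,\quad D_k=\rho_k-\rho_{k+1}.$$

Then (2) reads $\theta_kx_k=x_{k+1}+h_kp_k$. Consequently,

$$|\theta_k-1|\le\sigma_k,\qquad \|x_{k+1}-x_k\|_B\le2\min\{1,\sigma_k\}. \tag{6}$$

Inserting the same relation into $x_k^TM_kx_k=0$ gives

$$D_k=h_k\,p_k^T(2I+h_kM_k)p_k\ge h_k\|p_k\|^2, \tag{7}$$

and multiplying it by $M_k$ gives

$$(I+h_kM_k)p_k=\theta_kr_k,\qquad r_k=p_{k-1}+D_{k-1}Bx_k. \tag{8}$$

By Rellich's theorem [17, Ch. II], the symmetric matrix $A-\lambda B$ has eigenvalues $\mu_i(\lambda)$ and orthonormal eigenvectors $e_i(\lambda)$ that are analytic in $\lambda\in\mathbb R$. Their derivatives are $\mu_i'=-e_i^TBe_i$. Thus each $\mu_i$ decreases at a rate between $\|B^{-1}\|^{-1}$ and $\|B\|$, and its only zero is an eigenvalue of the pencil. Away from these zeros, let

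$$G(\lambda)=\sum_i\frac{e_i^TBe_i}{|\mu_i|}=\sum_i\Big|\frac{d}{d\lambda}\log|\mu_i|\Big|. \tag{9}$$

Call a closed interval $E$ *short* if it contains no eigenvalue of the pencil and $\int_EG\le1/10$.

**Lemma 1.** *Let $E$ be short. Under (5), the steps with $[\rho_{k+1},\rho_k]\subset E$ satisfy $\sum\sigma_k\le5$.*

*Proof.* Let $\ell$ be the length of $E$. By (7), we may assume $\ell>0$. The steps in question are consecutive, so it suffices to bound the sum $V$ of $\sigma_k$ over finitely many consecutive ones.

Choose $\hat\lambda\in E$ with $\ell G(\hat\lambda)\le1/10$. Let $(\mu_i,e_i)$ be the eigenpairs of $M=A-\hat\lambda B$, and put $b_i=e_i^TBe_i$. For every vector $p$,

$$\|p\|_B\le\sum_i\sqrt{b_i}\,|e_i^Tp|\le\big(G(\hat\lambda)\,p^T|M|p\big)^{1/2}. \tag{10}$$

Hence $\pm(M_k-M)\preceq|M|/10$. By (5), it follows that $h_k|\mu_i|\le10/9$ whenever $\mu_i<0$. Therefore, for every $i$,

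$$2+h_k\mu_i-\tfrac1{10}h_k|\mu_i|\ge\tfrac13(1+h_k|\mu_i|).$$

With $c_{ik}=e_i^Tp_k/\sqrt{b_i}$, relations (10) and (7) now give

$$\sigma_k\le\sum_ih_kb_i|c_{ik}|,\qquad D_k\ge\frac13\sum_ih_kb_i(1+h_k|\mu_i|)c_{ik}^2. \tag{11}$$

Call $(i,k)$ *large* if $(1+h_k|\mu_i|)|c_{ik}|\ge\ell$, and *small* otherwise. By (11), the large pairs contribute at most $3\sum D_k/\ell\le3$ to $V$.

For the small pairs, put $\varphi(c)=\min\{|c|,\ell\}$ and

$$\Phi_{ik}=\operatorname{sgn}(\mu_i)\big[\varphi((1+h_k\mu_i)c_{ik})-\varphi(c_{ik})\big].$$

If $\mu_i<0$, then $|1+h_k\mu_i|\le1-\frac45h_k|\mu_i|$. So, for either sign of $\mu_i$, we have $\Phi_{ik}\ge0$ for all pairs and $\Phi_{ik}\ge\frac45h_k|\mu_i||c_{ik}|$ for small pairs.

By (8) and the Cauchy–Schwarz inequality,

$$(1+h_k\mu_i)c_{ik}=\theta_k(c_{i,k-1}+\alpha)+\alpha',\qquad|\alpha|\le D_{k-1},\quad|\alpha'|\le\ell\sigma_k.$$

The function $\varphi$ is 1-Lipschitz, and $|\varphi(\theta c)-\varphi(c)|\le\ell|\theta-1|$ for $\theta>0$. Using (6), we obtain

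$$|\varphi((1+h_k\mu_i)c_{ik})-\varphi(c_{i,k-1})|\le2\ell\sigma_k+D_{k-1}.$$

Apply this to every step but the first and telescope. The result is $\sum_k\Phi_{ik}\le\ell+2\ell V+\ell$. Multiplying by $5b_i/(4|\mu_i|)$ and summing over $i$ gives

$$V\le3+\tfrac52\ell G(\hat\lambda)(1+V)\le3+\tfrac14(1+V).$$

Thus $V\le13/3$. $\square$

**Theorem 2.** *Assume (5), $\lambda_1<\lambda_n$, and $0<\mathrm{tol}\le1$. Let $\mathcal K$ be the set of steps of (2) with $\|r_{k+1}\|_{B^{-1}}\ge\mathrm{tol}\,(\lambda_n-\lambda_1)$. Then*

$$\sum_{k\in\mathcal K}\|x_{k+1}-x_k\|_B\le2\sum_{k\in\mathcal K}\min\{1,\sigma_k\}\le420\,n\log\frac{2\kappa}{\mathrm{tol}}.$$

*Proof.* Let $\zeta=\mathrm{tol}\,(\lambda_n-\lambda_1)/\sqrt\kappa$, and let $Z$ be the open $\zeta$-neighborhood of the spectrum. The set $[\lambda_1,\lambda_n]\setminus Z$ consists of fewer than $n$ intervals. On it,

$$\zeta/\|B^{-1}\|\le|\mu_i|\le\|B\|(\lambda_n-\lambda_1).$$

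By (9) and the monotonicity of the $\mu_i$, the integral of $G$ over this set is at most $2n\log(\kappa^{3/2}/\mathrm{tol})$. So the set can be cut into $P\le20n\log(\kappa^{3/2}/\mathrm{tol})+n$ short intervals.

The steps lying inside a short interval contribute at most $5P$ to $\sum\min\{1,\sigma_k\}$. At most $2P$ steps have an endpoint of a short interval in $(\rho_{k+1},\rho_k)$.

For each remaining step, $(\rho_{k+1},\rho_k)\subset Z$. Since $r_{k+1}^Tx_{k+1}=0$, relation (8) gives $\|p_k\|_{B^{-1}}\ge\|r_{k+1}\|_{B^{-1}}$. Also $\|p\|_B\|p\|_{B^{-1}}\le\sqrt\kappa\|p\|^2$ for all $p$. Hence (7) yields $\sigma_k\le D_k/\zeta$ for $k\in\mathcal K$, and these steps contribute at most $2n$. Finally, $7P+2n\le210n\log(2\kappa/\mathrm{tol})$. $\square$

**Theorem 3.** *For every symmetric definite pencil, every trajectory of (3) has length at most $100n^2\log2\kappa$.*

*Proof.* We may assume that the trajectory is not constant, so $\rho$ decreases strictly. Take a compact time interval on which $\rho$ lies in the interior of a short interval $E$. Apply (2) there with a constant step $h\to0$. Condition (5) holds for small $h$, the iterates converge uniformly to the solution, and $\sum\sigma_k\to\int\|r\|_B\,dt$. By Lemma 1 and (4), the part of the trajectory with $\rho\in E$ has length at most 5.

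Let $\alpha<\alpha'$ be consecutive distinct eigenvalues, and put $w=\alpha'-\alpha$. Since $(\lambda_i-\alpha)(\lambda_i-\alpha')\ge0$ for all $i$, expansion in eigenvectors gives Temple's inequality $\|r\|_{B^{-1}}^2\ge(\rho-\alpha)(\alpha'-\rho)$. By (4), for $\alpha<\rho<\alpha'$,

$$\|\dot x\|_B\le\frac{\sqrt\kappa\,|\dot\rho|}{2\sqrt{(\rho-\alpha)(\alpha'-\rho)}}.$$

Thus the two end pieces of $[\alpha,\alpha']$ of width $w/(2\kappa)$ each contribute length at most 1.

On the middle piece, the distance to any eigenvalue varies by a factor of at most $2\kappa$. So each $|\mu_i|$ varies by a factor of at most $2\kappa^2$, and $\int G\le n\log(2\kappa^2)$. The gap therefore contributes at most

$$2+5\big(10n\log(2\kappa^2)+1\big)\le100n\log2\kappa.$$

There are fewer than $n$ gaps. $\square$

*Remark 4.* The controller of [1] enlarges the step unless $|1-\|x^P_{k+1}\|_B|\ge\eta_1$, for a fixed $\eta_1\in(0,1)$. By (6), this inequality implies $\sigma_k\ge\eta_1/2$. So, under (5), all but $O(\eta_1^{-1}n\log(2\kappa/\mathrm{tol}))$ of the accepted steps in $\mathcal K$ are followed by an enlargement.

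## 4. An Oscillating Gradient Flow

We now turn to (1); the auxiliary notation of Section 3 is no longer in use. We first show that (1) can imitate a triangular linear system whose coordinates compete, in a fixed order of priority, for the constraint $\sum q_j^2\le1$.

Let $L=(L_{ji})_{0\le i\le j\le N}$ be a rational lower triangular matrix whose row 0 vanishes. Each index is either *regular* or a *memory*, and 0 is regular. A regular index has $\pi(j)=j$. A memory is assigned a regular index $\pi(j)<j$. The row of a memory has $L_{jj}\ge0$, and its other nonzero entries lie in regular columns.

Fix $0<\eta\le1/10$. Let $K$ be an integer not smaller than any of $100$, $N$, $1/\eta$, $\sum|L_{ji}|$, and $e^{3L_{jj}}$ for memories $j$. Put

$$\varepsilon=K^{-10},\qquad\delta=\varepsilon^3,\qquad l=2N+3.$$

Add one more index $*$. Define a diagonal $B\succeq I$ and a symmetric $A$ by

$$B_{jj}=\delta^{-2\pi(j)},\quad B_{**}=\delta^{-2l},\quad A_{ji}=-\delta^{j-i}L_{ji}\ \ (i\le j),\quad A_{*0}=-\delta^{-1}, \tag{12}$$

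with all other entries in row $*$ equal to zero.

Write $x_j=\delta^jq_j$, $x_*=\delta^lq_*$, $\nu=-\lambda$, and $d_j=\delta^{-2j}\nu$. Then (1) becomes

$$\dot q_j=(Lq)_j-d_{\pi(j)}q_j+e_j,\qquad\dot q_*=\delta^{-l-1}q_0-\delta^{-2l}\nu q_*, \tag{13}$$

$$\sum_j\delta^{2(j-\pi(j))}q_j^2+q_*^2=1. \tag{14}$$

Here $e_j=\sum_{i>j}\delta^{2(i-j)}L_{ij}q_i$, with the extra term $\delta^{l-1}q_*$ when $j=0$.

We call $(Lq)_j$ the *drive* of $q_j$, and $\int d_{\pi(j)}\,dt$ its *damping* over a time interval. For regular $j$, the *room behind* $q_j$ is

$$S_j=1-\sum_{i\le j,\ i\text{ regular}}q_i^2\ \ge0.$$

**Lemma 5.** *Suppose that $|q_0(0)-\eta|\le\delta$, $q_*(0)\ge\eta$, and $|q_j(0)|\le1$ for all $j$. Then on $[0,3]$ we have $\nu>0$, $|e_j|\le\varepsilon$, and $|q_0-\eta|\le2\varepsilon$. Moreover, for every regular $j$,*

$$\int_{\{t\in[0,3]:\ S_j\ge\varepsilon\}}d_j\,dt\le\varepsilon. \tag{15}$$

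*Proof.* Let $T\le3$ be maximal such that, on $[0,T]$,

$$q_0\ge\eta/2,\qquad q_*\ge\delta^{l+1/2},\qquad|q_j|\le K^3\ \text{ for all }j.$$

On this interval $|e_j|\le\delta$, and $F_j=(Lq)_j+e_j$ satisfies $\sum|F_j|\le2K^4$. Differentiating (14) gives

$$\nu\|Bx\|^2=\delta^{-l-1}q_0q_*+\sum_j\delta^{2(j-\pi(j))}q_jF_j.$$

The first term on the right exceeds $2K^4$, the sum has modulus at most $2K^4$, and $\|Bx\|\ge1$. Hence $0<\nu\le2\delta^{-l-1}q_0q_*$. It follows that

$$\dot q_*\ge\delta^{-l-1}q_0(1-2\delta^{-2l}q_*^2),$$

so $q_*$ cannot descend to $\delta^{l+1/2}$. For a memory, $\frac{d}{dt}|q_j|\le L_{jj}|q_j|+K+1$, so $|q_j|\le K(3K+4)<K^3$.

Fix a regular $j$. With sums over regular $i>j$, put

$$\tilde S=\sum q_i^2+q_*^2,\qquad V=\tfrac12\sum\delta^{2(i-j)}q_i^2+\tfrac12\delta^{2(l-j)}q_*^2.$$

Then $0\le V\le\delta^2/2$, and (13) gives $\dot V\le\delta^2(2K^4+1)-d_j\tilde S$. Thus $\int_0^Td_j\tilde S\,dt\le\delta$. By (14), $S_j-\tilde S\le N\delta^2K^6\le\varepsilon/2$. This proves (15) on $[0,T]$.

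Finally, $|q_0|\le\eta+4\delta$, so $S_0\ge1/2$. Then (15) gives $|q_0-\eta|\le2\varepsilon$. All three defining inequalities are therefore strict at $T$, and $T=3$. $\square$

We shall use three consequences on $[0,3]$.

* Damping never increases the modulus of a coordinate.
* On an interval where $S_j\ge\varepsilon$, every regular $q_i$ with $i\le j$ has damping at most $\varepsilon$. Its increment is then the integral of its drive, up to $O(\varepsilon)$. We say that $q_i$ is *free*.
* If a regular $q_j$ has damping at least 1 over an interval, then every $q_i$ with $\pi(i)>j$ has damping at least $1/\varepsilon$ there.

*Example 6.* Let $m\ge2$. Let $c_0$ be a sufficiently large absolute integer, and put

$$\eta=\frac1{2(c_0m)^2+1},\qquad\omega_k=\eta^{-12k}.$$

The constants $C$, $C'$ and those in $O(\cdot)$ below do not depend on $m$ or $c_0$. Take the regular coordinates, in this order,

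$$q_0,\ v_0,w_0,\ u_1,v_1,w_1,\ \dots,\ u_{m-1},v_{m-1},w_{m-1},\ u_m.$$

Their drives are

$$v_k:\ \omega_kq_0,\qquad w_k:\ 2\omega_kv_k,\qquad u_{k+1}:\ \omega_{k+1}s_k,\qquad s_k=\eta^{-14}\big(w_k-2v_k+(1-\eta^2)q_0\big). \tag{16}$$

Further coordinates may be appended after $u_m$; Lemmas 7 and 8 hold regardless.

Let $x^0$ be the rational point with $q_0=\eta$, $u_1=1-\eta$, $q_*=2c_0m\eta$, and all other coordinates zero. It satisfies (14). Call a point $x$ of the ellipsoid *admissible* if $\|x-x^0\|_B\le\delta^{N+1}$. Its $q$-coordinates differ from those of $x^0$ by at most $\delta$. From now on the initial point is admissible, so Lemma 5 applies.

The mechanism is as follows. While $u_k$ is near $\pm1$, it leaves no room for the coordinates behind it. When it switches sign, the clocks $v_k,w_k$ start from zero, and $s_k$ traces a parabola with two zeros. Each zero makes $u_{k+1}$ switch. The next lemma is an approximate form of Skorokhod's formula for reflection at a barrier.

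**Lemma 7.** *Let $u=q_j$ be regular, and put $\beta=\eta^{10}$. Suppose that $|\sqrt{S_j+u^2}-R|\le\beta$ on $[t_1,t_2]\subset[0,3]$, for a constant $R\in[1/4,1]$. Suppose also that the drive of $u$ is within $6\beta$ in $L^1(t_1,t_2)$ of a function $\psi\ge0$. Then*

$$u(t_2)=\min\Big\{R,\ u(t_1)+\int_{t_1}^{t_2}\psi\,dt\Big\}+O(\beta).$$

*The same holds with $u$ and its drive replaced by their negatives.*

*Proof.* We have $|u|\le R+\beta$, and $S_j\ge\varepsilon$ wherever $|u|\le R-2\beta$.

Let $t'$ be the last time in the interval with $u\ge R-2\beta$, or $t_1$ if there is none. After $t'$, the term $-d_ju$ is negative only where (15) applies. So $u(t_2)\ge u(t')+\int_{t'}^{t_2}\psi-O(\beta)$, which gives the lower bound.

Next let $t'$ be the last time with $u\le-R+2\beta$, or $t_1$ if there is none. In the same way, $u(t_2)\le u(t')+\int_{t'}^{t_2}\psi+O(\beta)$. Since $u(t')\le u(t_1)+3\beta$, the upper bound follows. $\square$

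Let $T_k$ be the room behind $u_k$, and let $Q_k=T_k+u_k^2$ be the room behind $w_{k-1}$. Put

$$U(\tau)=\min\{1,\ \max\{\tau,0\}^2-1\},\qquad\Theta=1-U^2.$$

**Lemma 8.** *To each word $\xi\in\{-1,1\}^k$, $0\le k\le m$, one can assign a time $t_\xi$, with $t_\emptyset=0$, such that the following hold. Here $\tau=\omega_k(t-t_\xi)$ is the local time, and the window $I_\xi$ is $\{-2\le\tau\le3\}$, except that $I_\emptyset=[0,3]$.*

*(a) If $k\ge1$, then $\xi_ku_k=U(\tau)+O(\eta)$ and $T_k=\Theta(\tau)+O(\eta)$ on $I_\xi$. The damping of $u_k$ over $-2\le\tau\le0$ is at least 1.*

*(b) If $k<m$, then $Q_{k+1}\ge1/16$ for $0.2\le\tau\le1.4$. The times $t_{\xi\pm}$ of the two extensions of $\xi$ have local times $1\pm\eta+O(\eta^3)$. On $I_{\xi\pm}$ we have $\eta^{-2}(v_k-q_0)=\pm1+O(\eta)$.*

*(c) If $k<m$, then $T_{k+1}\le1/4$ on $I_\xi\setminus(I_{\xi-}\cup I_{\xi+})$.*

*Proof.* We use induction on $k$. For $k\ge1$ we carry the hypothesis that, for $|\tau|\le3$,

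$$|s_{k-1}-2a\xi_k\tau|\le\eta^{10},\qquad|\sqrt{Q_k}-R|\le\eta^{10}, \tag{17}$$

where the constants $a$ and $R>0$ depend on $\xi$ and satisfy $|a-1|\le\eta$ and $1-20k\eta^2\le R^2\le1$. In particular, $1-R\le\eta$.

*Step 1: the switch.* Let $k\ge1$. Apply Lemma 7 first on $[-3,\tau]$ for $-2\le\tau\le0$, and then on $[0,\tau]$. Since $5a>2R$, we obtain on $I_\xi$

$$\xi_ku_k=\min\{R,\ a\max\{\tau,0\}^2-R\}+O(\eta^{10}). \tag{18}$$

Over $[-2,0]$ the drive of $\xi_ku_k$ integrates to $-4a+O(\eta^{10})$, while $u_k$ changes by $O(\eta^{10})$. So its damping is at least 1. This proves (a).

*Step 2: the clocks.* At $\tau=0$ we have $T_k=O(\eta^{10})$, so $v_k$ and $w_k$ are $O(\eta^5)$. Hence, for $\tau\ge0$,

$$|v_k|\le\eta\tau+O(\eta^5),\qquad|w_k|\le\eta\tau^2+O(\eta^5).$$

Together with (18), this gives, for $0\le\tau\le1.4$,

$$Q_{k+1}=a\tau^2(2R-a\tau^2)+O(\eta^2\tau^2+\eta^{10}).$$

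Thus $Q_{k+1}\ge1/16$ on $[0.2,1.4]$, and $Q_{k+1}\ge\varepsilon$ on $[C\eta^5,1.4]$. On the latter interval the clocks are free. So there are constants $v^0,w^0=O(\eta^5)$ with

$$v_k=v^0+\eta\tau+O(\varepsilon),\qquad w_k=w^0+2v^0\tau+\eta\tau^2+O(\varepsilon). \tag{19}$$

For $k=0$, the initial condition gives $Q_1=1-O(\eta^2)$, and (19) holds on all of $[0,3]$. In either case, substitution in (16) yields

$$s_k=\eta^{-13}(\tau-\tau_-)(\tau-\tau_+)+O(\eta^{-14}\varepsilon),\qquad\tau_\pm=1\pm\eta+O(\eta^3). \tag{20}$$

Let $t_{\xi\pm}$ be the times corresponding to $\tau_\pm$. This proves (b).

*Step 3: the next level.* In the local time $\tau'=\eta^{-12}(\tau-\tau_\pm)$, formula (20) reads

$$s_k=\pm2a'\tau'+O(\eta^{11})\quad(|\tau'|\le3),\qquad a'=\frac{\tau_+-\tau_-}{2\eta}=1+O(\eta^2).$$

On $[0.2,1.4]$, or on $[0,3]$ if $k=0$, all coordinates up to $w_k$ are free. The drives of $u_i,v_i,w_i$ for $i\le k$ are $O(\omega_i)$, by (16) and by (17) for the prefixes of $\xi$. Therefore $\sqrt{Q_{k+1}}$ varies by $O(\eta^{12})$ over any subinterval of duration at most $6/\omega_{k+1}$.

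At $\tau_\pm$, both clocks equal $\eta+O(\eta^2)$. If $k\ge1$, then (18) gives $|u_k|\le4\eta+O(\eta^2)$ there. Hence $Q_{k+1}\ge1-20(k+1)\eta^2$ at these times, and this also holds for $k=0$. So (17) holds for both extensions of $\xi$.

*Step 4: the remaining times.* If $k\ge1$ and $\tau\notin[0.3,1.4]$, then $T_{k+1}\le T_k\le1/4$ by (a). If $k=0$ and $t\le1/\omega_1$, then Lemma 7 and the initial condition give $u_1\ge1-O(\eta)$.

For any other $t$ in (c), consider $[t-1/\omega_{k+1},t]$. This interval has distance at least $2/\omega_{k+1}$ from both $t_{\xi\pm}$. By (20), $s_k$ has constant sign and $|s_k|\ge3$ on it. By Step 3, Lemma 7 applies to $u_{k+1}$ and gives $T_{k+1}(t)=O(\eta^{10})$. $\square$

By (b), windows of the same level are disjoint, and each lies in the window of its prefix. We call the $2^m$ windows of level $m$ *leaves*. By (c),

$$T_m\le1/4\quad\text{on }[0,3]\text{ outside the leaves.} \tag{21}$$

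**Theorem 9.** *For every $m\ge2$ there is a rational pencil of order $n=3m+2$, with $B$ diagonal and entries of $O(n^2\log n)$ bits, such that the following holds for a nonempty open set of initial points on the ellipsoid. The trajectory of (1) on $[0,3]$ has length at least $2^m$. Any continuous piecewise polynomial curve of degree $p$ that stays within $B$-distance $1/2$ of it, after a monotone change of parameter, has at least $2^m/(p+1)$ pieces.*

*Proof.* Take Example 6 with the least allowed $K$. Then $\log K=O(m\log m)$, and (12) gives the bit length. The variable $u_m$ is a coordinate of $B^{1/2}x$. By Lemma 8(a), it passes between $-0.9$ and $0.9$ in every leaf. This gives the length bound.

The corresponding coordinate of the approximating curve changes sign at least $2^m$ times. Each piece, together with one junction, accounts for at most $p+1$ sign changes. $\square$

*Remark 10.* On the same pencils, every trajectory of (3) has length $O(n^4\log n)$ by Theorem 3.

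The oscillations of (1) are not hidden below a tiny residual. The matrix $\delta^{-2}B^{-1/2}AB^{-1/2}$ is within $O(\delta)$ of the matrix whose only nonzero entries are $-1$ in positions $(0,1)$ and $(1,0)$. Since $q_0\approx\eta$ and $v_0=O(\eta)$, the relative residual used in Theorem 2 stays above $\eta/3$ on $[0,3]$. This is of order $n^{-2}$.

## 5. Complexity Analysis of the Gradient Flow

Deciding the truth of a closed prenex quantified Boolean formula is PSPACE-complete [18]. We may assume that its quantifier-free part is built from literals by binary AND and OR. We use the leaves as the ticks of a clock and evaluate the formula behind $u_m$.

*Example 11.* List the *gates* $0,\dots,J$ of the formula in the following order: the constant true; the literals; the connectives, in an order of evaluation; and the quantifiers, from innermost to outermost. A connective $j$ has two arguments $i,i'<j$. For a quantifier $j$, put $i=i'=j-1$.

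Take Example 6 with $m=8J$. A *$j$-block* is a window of level $m-8j$; it contains $256^j$ leaves. On the leaf $\xi$, give the variable bound by gate $j$ the value $\xi_{m-8(j-1)}$, where $1$ means true.

Each gate $j$ then has a truth value $\phi_j\in\{-1,1\}$ on each leaf. This value depends only on variables bound by later gates, so it is constant on $j$-blocks. In particular, $\phi_J$ is the value of the formula. Put

$$\omega=\omega_m,\quad\Lambda=\eta^{-2},\quad\Delta=\frac1{400(J+1)},\quad\gamma_i=\frac{\Lambda}{0.56-i\Delta},\quad\gamma=\Big\lceil\log_2\frac\omega\Delta\Big\rceil.$$

Let $\zeta$ be a power of two in $[e^{-\Lambda}/4,e^{-\Lambda}]$.

After $u_m$, append a regular coordinate $g$. Then, for $j=0,\dots,J$, append a regular *timer* $y_{2j}$, a memory $a_j$ if $j$ is a connective or a quantifier, and a regular *output* $b_j=y_{2j+1}$. Last, append a memory $z=q_N$. The drives are

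$$\begin{aligned}
g&:\ \omega\eta^{-3}\big(\tfrac35\,q_0/\eta-g\big),&\qquad y_i&:\ \omega(\gamma_iy_i+\zeta\iota_i),\\
a_j&:\ \frac{5\omega}{4\Delta\,256^j}\cdot\frac{b_i+b_{i'}\pm b_0}{2},&\qquad z&:\ \gamma z+b_J.
\end{aligned} \tag{22}$$

The sign is $+$ for OR and $\exists$, and $-$ for AND and $\forall$. The *input* $\iota_i$ is:

* $q_0/\eta$ for the timers and for $b_0$;
* $\pm\eta^{-2}(v_{k-1}-q_0)$ for the output of a literal with value $\pm\xi_k$;
* $a_j$ for every other output $b_j$.

The index $\pi$ assigned to $a_j$ is that of $v_{m-8j}$, and the one assigned to $z$ is 0.

The logarithms of $\omega$, $256^J$, $1/\Delta$, and $e^{3\gamma}$ are $O(m\log(1/\eta))$, which is much smaller than $1/\eta=\eta\Lambda$. Hence $K=4^\Lambda$ is an allowed choice, and we make it. Since $|b_i|\le1$, integration of (13) also shows that all $|a_j|$ and $|\iota_i|$ are at most $e^{\eta\Lambda}$ on $[0,3]$.

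In each leaf the $y_i$ grow exponentially from a tiny size. Those of lower priority grow faster, so each in turn fills the available room until its predecessor displaces it. This gives every gate its own time slot.

Say that $y_i$ is *decided with sign* $\sigma\in\{-1,1\}$ in a leaf if $\sigma\iota_i\ge1/128$ throughout that leaf. Define the *pulse* of gate $j$ in a leaf by

$$P_j=\frac{5\omega}{4\Delta}\int_{\text{leaf}}b_j\,dt.$$

**Lemma 12.** *On $[0,3]$ outside the leaves, $|y_i|\le e^{-\Lambda/2}$ for all $i$. In every leaf, $\frac{5\omega}{4\Delta}\int|b_j|\,dt\le1.01$. If $b_j$ is decided with sign $\sigma$ in a leaf, then $|P_j-\sigma|\le0.01$.*

*Proof. Step 1: resetting.* By (13) and (22), $-\delta\le g\le3/5+3\varepsilon/\eta$. Suppose that $\sqrt{T_m}\le3/5-\eta$ on an interval of duration $\eta/\omega$. Then $g\le3/5-\eta$ there, so its drive integrates to at least $1/(2\eta)$. Hence the damping of $g$ is at least 1, and that of every $y_i$ is at least $1/\varepsilon$. Since $\gamma_i\le2\Lambda$, variation of constants gives, at the end of the interval,

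$$|y_i|\le e^{2\eta\Lambda}\big(e^{-1/\varepsilon}+2\eta e^{-\Lambda+\eta\Lambda}\big)\le e^{-\Lambda+3\eta\Lambda}. \tag{23}$$

The final bound in (23) also holds for $t\le\eta/\omega$, by the initial condition.

Let $\tau_0=1/\sqrt5$, so that $\Theta(\tau_0)=9/25$. By (21) and Lemma 8(a), this bound holds at all times, except those in a leaf with $\tau_0-C\eta<\tau<2$. This proves the first assertion.

Now fix a leaf and use its local time. Put

$$\theta_i=\tau_0+\Lambda/\gamma_i=\tau_0+0.56-i\Delta\in(1.002,\,1.008).$$

Starting from (23) and ignoring the damping, we obtain $|y_i|\le\exp(\gamma_i(\tau-\theta_i)+O(\eta\Lambda))$ for $\tau\ge\tau_0-C\eta$. After increasing $C$, it follows that

$$|y_i|\le e^{-1/\eta}\qquad\text{for }\tau\le\theta_i-C\eta. \tag{24}$$

*Step 2: saturation.* Let $y_i$ be decided with sign $\sigma$, and let $S$ be the room behind it. We claim that

$$\sigma y_i\ge-\varepsilon\quad(\tau\ge0),\qquad S=O(\eta)\quad(\tau\ge\theta_i+C'\eta). \tag{25}$$

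Apply variation of constants from $\tau=-2$. For $\tau\ge0$, Step 1 shows that the initial value contributes at most $e^{10\Lambda-1/\varepsilon}\le\varepsilon$ in modulus. The source term of $\sigma y_i$ in local time, including the error in (13), is at least $e^{-\Lambda}/600$. This proves the first claim.

By (24), Lemma 8(a), and the bound on $g$, we have $S\ge\varepsilon$ on $[\tau_0+C\eta,1]$. Suppose that this persisted until $\theta_i+C'\eta$. Then $y_i$ would be free, and the source on $[\tau_0+C\eta,\tau_0+(C+1)\eta]$ alone would give

$$\sigma y_i\ge\frac{\eta}{600}\,e^{\gamma_i(C'-C-1)\eta-\varepsilon}-\varepsilon>1$$

for $C'=C+2$. This is impossible. So $S<\varepsilon$ at some time in $[1,\theta_i+C'\eta]$.

Consider a later time $\tau$ with $S>\varepsilon$, and let $\tau'\ge1$ be the last earlier time with $S=\varepsilon$. On $[\tau',\tau]$ the coordinates $g,y_0,\dots,y_i$ are free. By (22) and the bounds on $g$ and the inputs, each of their squares decreases by at most $O(e^{-\Lambda/2})$. Also $T_m$ increases by at most $O(\eta)$, because $\Theta$ is nonincreasing on $[1,3]$. Hence $S(\tau)=O(\eta)$, and (25) is proved.

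*Step 3: the pulse.* The coordinate $g$ is free on $[0.5,1.3]$, so $g=3/5+O(\eta)$ on $[1,1.3]$. Timers are always decided. By (24), and by (25) for $y_{2j}$,

$$|b_j|=O(\sqrt\eta)\quad\text{outside }[\theta_{2j+1}-C\eta,\ \theta_{2j}+C'\eta].$$

Inside this interval, $b_j^2\le T_m-g^2\le16/25+O(\eta)$.

If $b_j$ is decided with sign $\sigma$, then on $[\theta_{2j+1}+C'\eta,\ \theta_{2j}-C\eta]$ relations (24) and (25) give $b_j^2=\Theta-9/25+O(\eta)$. As $\Theta>0.9997$ there, we get $\sigma b_j\ge0.799$.

Both intervals have length $\Delta+O(\eta)$, and $\sqrt\eta/\Delta=O(1/c_0)$. The remaining assertions follow for large $c_0$. $\square$

**Lemma 13.** *In each $j$-block, $b_j$ is decided with sign $\phi_j$ in all leaves, except possibly the first sixteenth of them. Consequently, the average of $|P_j-\phi_j|$ over the block is at most $0.14$.*

*Proof.* The second statement follows from the first and Lemma 12, because $0.01+2.01/16<0.14$. Gate 0 is decided correctly in every leaf, and so are the literals, by Lemma 8(b). For the other gates we use induction on $j$.

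Use the local time of the $j$-block, and put $k=m-8j$. All its leaves lie in $0.2<\tau<1.4$. If $k\ge1$, then Lemma 8(a) shows that $a_j$ has damping at least $1/\varepsilon$ over $[-2,0]$. If $k=0$, then $|a_j(0)|\le\delta$. By Lemma 8(b) and (15), the damping of $a_j$ over $[0.2,1.4]$ is at most $\varepsilon$. Outside the leaves its drive is controlled by Lemma 12. Therefore, on $[0.2,1.4]$,

$$256^ja_j=\sum\tfrac12(P_i+P_{i'}\pm P_0)+O(e^{-\Lambda/4}). \tag{26}$$

The sum runs over the leaves of the block that have begun, with the current leaf integrated up to the current time. Each term has modulus at most $1.52$.

Group the 256 consecutive $(j-1)$-blocks into pairs whose words differ only in the last letter. Over a pair, the average of $\frac12(\phi_i+\phi_{i'}\pm1)$ has sign $\phi_j$ and modulus at least $1/2$. For a connective this is its truth table. For a quantifier it holds because the two members of the pair carry the two values of the bound variable.

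Each $(j-1)$-block is a union of $i$-blocks, and also of $i'$-blocks. By the induction hypothesis, the terms of (26) times $\phi_j$ therefore average at least $0.35$ over each complete pair. At any time in $[0.2,1.4]$ after eight pairs are complete, it follows that

$$256^j\phi_ja_j\ge256^{j-1}(16\cdot0.35-2\cdot1.52)-O(e^{-\Lambda/4})\ge2\cdot256^{j-1}.$$

Thus $\phi_ja_j\ge1/128$ in all the remaining leaves. $\square$

**Theorem 14.** *From a closed quantified Boolean formula one can compute, in polynomial time, a rational symmetric $A$, a rational diagonal $B\succ0$, a rational point $x^0$ of the ellipsoid, an index $N$, and a rational radius $\varrho>0$ with the following properties.*

*(a) The eigenvalue $\lambda_1$ is simple, and $\lambda_2-\lambda_1\ge0.9(\lambda_n-\lambda_1)$. It has an eigenvector $x^*$ with $\|x^*\|_B=1$ and $x^*_N\ge0.9$.*

*(b) Every solution of (1) with $\|x(0)-x^0\|_B\le\varrho$ converges to $x^*$ if the formula is true, and to $-x^*$ if it is false.*

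*Consequently, deciding which minimizer is the limit of (1) is PSPACE-hard.*

*Proof.* Take the pencil (12) of Example 11 and $\varrho=\delta^{N+1}$. Its order is $O(J)$. All the numbers have $O(N\Lambda)=O(J^5)$ bits and can be computed in polynomial time.

On the ellipsoid all $|x_j|\le1$, and $|x_*|\le\delta^l$. Every nonzero diagonal entry of $L$ other than $\gamma$ belongs to a regular $j\ge1$, for which $|x_j|\le\delta$. So (12) gives

$$|x^TAx+\gamma x_N^2|\le3\delta K\le\varepsilon. \tag{27}$$

Since $B_{NN}=1$, the minimax principle yields $|\lambda_1+\gamma|\le\varepsilon$ and $|\lambda_i|\le\varepsilon$ for $i\ge2$. As $\gamma\ge2$, inequality (27) also gives $(x_N^*)^2\ge1-\varepsilon$. This proves (a).

Because $z$ has the last index, its equation in (13) has no error term. Thus, for all $t\ge0$,

$$\dot z=(\gamma-\nu)z+b_J,\qquad|b_J|\le1. \tag{28}$$

Since $S_0\ge1/2$ on $[0,3]$, we have $\int_0^3\nu\,dt\le\varepsilon$. All leaves lie in $|t-1|\le2\eta$, and $\gamma\eta$ is small. So the weight $\exp\int_t^3(\gamma-\nu)$ is within one percent of $e^{2\gamma}$ on the leaves. Lemmas 12 and 13 now give

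$$\phi_Jz(3)\ge0.8\cdot2^m\,e^{2\gamma}\,\frac{4\Delta}{5\omega}-1\ge10. \tag{29}$$

It remains to show that this sign survives after $t=3$, where Lemma 5 no longer applies. From (1),

$$\nu=-f-\frac12\frac{d}{dt}\|x\|^2,\qquad\|x\|\le1.$$

As long as $f\ge-1$, it follows that

$$H(t):=\int_3^t(\gamma-\nu)\,ds\ge t-3-\tfrac12.$$

By (28) and (29),

$$\phi_Jz(t)\ge e^{H(t)}\Big(10-\int_3^te^{-H(s)}\,ds\Big)\ge8e^{H(t)}.$$

But $|z|\le\delta^{-N}$. Hence there is a finite time $t\ge3$ at which $f\le-1$ and $\phi_Jz>0$.

From then on $f\le-1$, so (27) prevents $x_N$ from vanishing. Every limit point is an eigenvector with eigenvalue at most $-1$, and is therefore $x^*$ or $-x^*$. The sign of $x_N$ shows that $x(t)\to\phi_Jx^*$. $\square$

*Remark 15.* The eigenvalue problem in Theorem 14 is easy; what is hard is to reproduce the choice made by the flow. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm can approximate the limit of (1) within $B$-distance $1/2$ on all inputs, whether or not it integrates the equation. In the variable $B^{1/2}x$, system (1) is a diagonally preconditioned gradient flow on the unit sphere. So the result also applies to that method for the standard symmetric eigenvalue problem.

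## 6. Conclusions

The choice of multiplier determines the worst-case geometry of a continuous eigenvalue method. With the exact Lagrange multiplier, one quadratic constraint suffices for exponentially many oscillations and for PSPACE-hard limits. For the question raised in [1], this means that raising the order of the integrator cannot give a worst-case polynomial number of steps, as long as the computed path must track (1) in the $B$-norm. With the Rayleigh quotient, the length is polynomial in $n$ and $\log\kappa$, and the prediction-correction method obeys a similar bound while its linear systems are positive definite.

Our lower bounds use exponentially ill-conditioned $B$ and specially chosen open sets of initial points, and they make no claim about typical problems. Our upper bounds concern length only. They do not give a polynomial-time algorithm for the limit of (3), and we leave open whether one exists.
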